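# Static Controllers for Static Plants: Rate-Cost Tradeoffs without Memory in STIC Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a static time-invariant control (STIC) system, the next state is drawn from a fixed kernel driven by the last action. Atay, Chandrasekaran and Kostina gave a single-letter formula for its rate-cost function. The plant has no memory, but their optimal controller does: it conditions on its previous action. We ask what rate is needed when the controller is static too, for a large population of identical plants sharing one link.

For binary symmetric plants with crossover probability $\theta<1/2$ and Hamming cost $D$, we determine the operational rate exactly. It is the lower convex envelope of the curve $1-h(D)$ and the point $(\theta,0)$, against $h(\theta)-h(D)$ with memory. The converse covers time-varying and variable-length codes. It yields a sharp transport inequality on the hypercube, which has the edge-isoperimetric inequality as a limit. For the same plants, we determine the memory needed at a given rate and cost to within a factor $1-h(\theta)$.

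For arbitrary finite alphabets, we prove a single-letter formula at all costs sufficiently close to the minimum, assuming a positive kernel and a unique optimal policy under full observation. An example shows that this formula fails for some STIC systems.

## I. Introduction

Many feedback loops close through a device that stores nothing between rounds. An actuator array, for example, may turn each received word into a vector of settings through a lookup table. Such a design seems especially natural when the plant is static as well. Following [1], a *STIC system* has finite state and action alphabets $\mathcal X,\mathcal U$, a nonnegative cost $c(x,u)$, and dynamics

$$P_{X_{t+1}\mid X_{[t]},U_{[t]}}=Q(\,\cdot\mid U_t).$$

The main theorem of [1] evaluates the least directed-information rate compatible with average cost $D$:

$$F(D)=\min\bigl\{I(X;U\mid U'):\ P_{X\mid U'}=Q,\ P_U=P_{U'},\ \mathbb E[c(X,U)]\le D\bigr\}.\tag{1}$$

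The conditioning on the previous action $U'$ matters. A controller that remembers $U'$ can predict the state, so it needs to be told only what is new.

In this paper, we study *static controllers*, whose action is determined by the current message. Dropping the conditioning in (1) suggests the rate

$$G(D):=\min\bigl\{I(X;U):\ P_X=P_UQ,\ \mathbb E[c(X,U)]\le D\bigr\},\tag{2}$$

which is the steady-state problem of rationally inattentive control [3]. When many plants are encoded jointly, a covering argument achieves the lower convex envelope $\breve G$ of $G$.

The difficulty is the converse. The vector to be compressed is a noisy version of a codeword that the designer chose. Its coordinates need not be independent, so the usual bound $I(\mathbf X;\mathbf U)\ge\sum_iI(X_i;U_i)$ is unavailable. The designer may be able to choose a codebook whose noisy versions are unusually easy to compress, and this does happen.

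**Remark 1 (Block codes can beat $\breve G$).** Let $X=(X^1,X^2)$ and $U=(U^1,U^2)$ lie in $\{0,1,2\}^2$. Let $X^1_{t+1}$ be a fresh uniform symbol, and let $X^2_{t+1}=U^1_t$. The cost is $0$ if $U^1\ne X^1$ and $U^2=X^2$, and is $1$ otherwise.

Under a zero-cost law in (2), no value of $U^1$ has probability above $2/3$. Hence $H(X^2)\ge h(1/3)$, and

$$I(X;U)=H(X^2)+I(X^1;U\mid X^2)\ge h(1/3)+\log\tfrac32>1.50.$$

So $\breve G(0)=G(0)>1.50$. On the other hand, a union bound gives a set of $O(m(3/2)^m)$ words such that every word of $\{0,1,2\}^m$ differs from one of them in all positions. For $m$ plants, choose both $\mathbf U^1_t$ and $\mathbf U^2_t$ from this set. This gives zero cost from time $2$ on, at asymptotic rate $2\log\frac32<1.17$.

*Notation.* Logarithms are base $2$. We write $h$ for binary entropy, $\mathsf D(\cdot\|\cdot)$ for relative entropy, and $d(\cdot\|\cdot)$ for its binary version. Bold letters are vectors indexed by the plants, and $X_{[t]}=(X_1,\dots,X_t)$. For a channel $V$, $PV$ is the output law under input law $P$, and $V^m$ is the memoryless extension. We write $Qf(u)=\sum_xQ(x\mid u)f(x)$, and $\|\cdot\|$ is the $\ell_1$ norm.

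### A. Formal problem setup

There are $m$ copies of the plant, with independent noise. Given the past, $\mathbf X_{t+1}$ has law $Q^m(\cdot\mid\mathbf U_t)$. The law of $\mathbf X_1$ is arbitrary and does not affect our results.

A *code with memory $M$* has a register $S_t$ taking at most $2^{mM}$ values, with $S_0$ constant. At time $t$:

- the encoder sends $B_t=f_t(\mathbf X_{[t]})$ from a prefix-free set of binary strings, and this set may depend on $t$ and $S_{t-1}$;
- the controller computes $(\mathbf U_t,S_t)=g_t(B_t,S_{t-1})$.

The controller is static when $M=0$. Even then, the encoder has unlimited memory and the codebook may vary with time. With $\ell$ denoting string length, the rate and cost per plant over $n$ steps are

$$R_n=\frac1{mn}\sum_{t=1}^n\mathbb E[\ell(B_t)],\qquad D_n=\frac1{mn}\sum_{t=1}^n\sum_{i=1}^m\mathbb E[c(X_{t,i},U_{t,i})].$$

Let $R(D,M)$ be the infimum of those $R$ such that, for every $\varepsilon>0$, some $m$ and some code with memory $M$ satisfy $\limsup_nR_n\le R+\varepsilon$ and $\limsup_nD_n\le D+\varepsilon$. Our converses are affine in $(R_n,D_n)$ and uniform over codes, so they also hold for randomized codes.

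### B. Contributions

Our main result concerns the binary symmetric family of [1, Sec. V]:

$$\mathcal X=\mathcal U=\{0,1\},\qquad Q(1-u\mid u)=\theta\in(0,\tfrac12),\qquad c(x,u)=\mathbf 1\{x\ne u\}.\tag{3}$$

Here $F(D)=h(\theta)-h(D)$ for $D\le\theta$, and $F(D)=0$ afterwards [1]. Put $C:=1-h(\theta)$, and let $D^\star$ be the unique solution in $(0,\theta)$ of $d(\theta\|D^\star)=C$.

**Theorem 1.** *For the system (3), $R(D,0)=\breve G(D)=F_0(D)$, where*

$$F_0(D):=\begin{cases}1-h(D),&0\le D\le D^\star,\\ (\theta-D)\log\dfrac{1-D^\star}{D^\star},&D^\star\le D\le\theta,\\ 0,&D\ge\theta.\end{cases}$$

The linear piece is the tangent from $(\theta,0)$ to the curve $1-h(D)$. An optimal static controller therefore holds the action constant on some plants and treats the states of the others as fair coin flips. For $D\le D^\star$, the predictability of the plant saves no rate at all.

The proof also bounds the value of a limited memory. For $\nu\in[0,1]$, let

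$$\Phi_\nu(D):=\min\bigl\{\nu F(D')+(1-\nu)F_0(D''):\ D',D''\ge0,\ \nu D'+(1-\nu)D''\le D\bigr\}.$$

This is the rate when a fraction $\nu$ of the plants is controlled with full memory and the rest statically.

**Theorem 2.** *For the system (3) and all $D,M\ge0$,*

$$\Phi_{\min\{1,M/C\}}(D)\le R(D,M)\le\Phi_{\min\{1,M\}}(D).$$

*In particular, $R(D,1)=F(D)$, while $R(D,M)>F(D)$ whenever $D<\theta$ and $M<C$.*

The two bounds differ only by the factor $C$ in the memory, and $C\to1$ as $\theta\to0$. The memory needed to attain $F(D)$ does not vanish as $D\uparrow\theta$, although $F(D)$ does.

For a general system, let $D_{\min}$ be the optimal average cost when the state is fully observed.

**Theorem 3.** *Consider a STIC system with $Q(x\mid u)>0$ for all $x,u$. Suppose the fully observed problem has a unique optimal deterministic stationary policy. Then there is $D_{\mathrm c}>D_{\min}$ such that*

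$$R(D,0)=G(D)\qquad\text{for }D_{\min}\le D\le D_{\mathrm c}.$$

For a positive kernel, distinct policies have distinct stationary laws. The uniqueness assumption therefore excludes only costs in a finite union of hyperplanes.

Our method is to show that the states cannot stay compressible for free. We trace the entropy deficit of the state vector backwards in time, viewing each earlier state through a noisier channel. Each step back is charged to the inefficiency of the quantizer used at that step. For the system (3), the noise levels can be tuned so that every step is tight both on plants with a constant action and on plants with uniform states.

### C. Related work

*Rate-limited control.* Directed information governs the rate-cost tradeoff for controllers with unrestricted memory, in linear quadratic Gaussian control [5], [6] and in general [2]. Coding across parallel copies to make sequential information bounds operational goes back at least to [7]. The source paper [1] evaluates the directed-information problem for STIC systems and does not restrict memory.

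*Memoryless controllers.* The closest works are those of Shafieepoorfard, Raginsky and Meyn [3], who introduced (2) for controlled Markov processes, and of Fox and Tishby [4], who studied linear Gaussian controllers with and without memory. Both take mutual information in a single loop as the objective. To our knowledge, it was not known whether this objective is the true rate for a population. Theorems 1 and 3 give cases where it is, and Remark 1 gives one where it is not. The mechanism of Remark 1, writing a codeword into the plant, is familiar from the vector Witsenhausen problem [8].

*Source coding.* Theorem 3 resembles Gray's result that the Shannon lower bound is tight at small distortion for certain sources with memory [9]. Time sharing with an idle scheme is also optimal in the Ancheta–Massey problem on linear encoders, recently settled by Wu [10]. Our codes have no algebraic restriction, and the resulting curve is different.

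*Entropy and transport.* Mrs. Gerber's lemma [12] bounds the entropy that noise adds to a distribution on the hypercube. Our Corollary 1 bounds how far noise moves it. Other relations between entropy and Hamming transport appear in [13], [14].

We borrow three ideas. Accumulating entropy along a noise semigroup is standard; see [15]. Exchanging coordinates one at a time is the argument behind the Csiszár sum identity [16]. Comparing through auxiliary channels is in the spirit of [17]. The new ingredient is the tuned sequence of inequalities in Proposition 3.

Section II states the main steps, and Section III gives the proofs. Section IV contains a numerical example, and Section V derives the transport inequality. Theorem 3 is proved in the Appendix.

## II. Main Steps in Proof of Theorems 1 and 2

**Proposition 1 (Achievability).** *Every STIC system satisfies $R(D,0)\le\breve G(D)$. For the system (3), $\breve G\le F_0$, and $R(D,M)\le\Phi_M(D)$ for $M\in[0,1]$.*

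*Proof sketch.* We use a constant-composition code that covers every sequence of a given type. Dependence between the plants is then irrelevant. See Section III-B. ∎

For the converse, fix a positive function $K(x\mid u)$ and define, for vectors of any length,

$$\Sigma(\mathbf X\mid\mathbf U):=-H(\mathbf X\mid\mathbf U)-\sum_i\mathbb E[\log K(X_i\mid U_i)].\tag{4}$$

When $K$ is a channel, this is the conditional relative entropy of $P_{\mathbf X\mid\mathbf U}$ with respect to $K^m$. It measures how far the quantization error is from ideal memoryless noise.

**Proposition 2 (Tensorization).** *Let $V$ and $W$ be finite channels with input alphabets $\mathcal U$ and $\mathcal X$. Let $\alpha,\beta$ be positive distributions on their output alphabets, and let $w\ge0$. Suppose every pair $(X,U)$ satisfies*

$$\mathsf D(P_UV\|\alpha)-\mathsf D(P_XW\|\beta)\le w\,\Sigma(X\mid U).\tag{5}$$

*Then every pair of $m$-vectors satisfies*

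$$\mathsf D(P_{\mathbf U}V^m\|\alpha^m)-\mathsf D(P_{\mathbf X}W^m\|\beta^m)\le w\,\Sigma(\mathbf X\mid\mathbf U).$$

*Proof sketch.* We replace the outputs of $W$ by outputs of $V$ one coordinate at a time, and apply (5) conditionally. See Section III-C. ∎

For the rest of this section, consider the system (3). Fix $b\in(0,\theta)$, let $K$ be the binary symmetric channel with crossover probability $b$, and put

$$\Lambda:=\frac{C}{d(\theta\|b)},\qquad\kappa:=1-2\theta,\qquad\gamma(z):=1-h\Bigl(\frac{1-z}2\Bigr).$$

Note that $\Lambda\le1$ exactly when $b\le D^\star$.

**Proposition 3 (Two-point inequalities).** *There are numbers $1=\rho_0>\rho_1>\cdots>0$ and $w_0,w_1,\ldots>0$ with*

$$\sum_{k\ge0}w_k=\Lambda,\qquad\Gamma:=\sum_{k\ge0}\gamma(\rho_k)<\infty,$$

*such that, with bits written as signs $\pm1$, every pair $(X,U)$ and every $k$ satisfy*

$$\gamma(\rho_k\kappa\,\mathbb E[U])-\gamma(\rho_{k+1}\mathbb E[X])\le w_k\,\Sigma(X\mid U).\tag{6}$$

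*Proof sketch.* We choose $\rho_{k+1}$ and $w_k$ so that (6) is tight to first order when $U=1$ and $\mathbb E[X]=\kappa$. A scaling argument shows that deterministic $U$ is the worst case. See Section III-D. ∎

Write $\psi_t:=m-H(\mathbf X_t)$ for the entropy deficit, and $\Sigma_t:=\Sigma(\mathbf X_t\mid\mathbf U_t)$.

**Proposition 4 (Deficit bound).** *For every code and all $m,n$,*

$$\sum_{t=1}^n\psi_t\le\Lambda\sum_{t=1}^n\Sigma_t+m\Gamma.$$

*Proof sketch.* The tensorized form of (6) links time $t+1$ at noise level $k$ to time $t$ at noise level $k+1$. These inequalities telescope. See Section III-E. ∎

An entropy deficit lowers the rate by $\psi_t$, and an inefficient quantizer raises it by $\Sigma_t$. When $b\le D^\star$, Proposition 4 says that the saving cannot exceed the loss in the long run.

## III. Proofs of Theorems 1 and 2 and Intermediate Propositions

### A. Proof of Theorems 1 and 2

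The upper bounds are Proposition 1. For the lower bound, fix $b\in(0,\theta)$ and put $s=\log\frac{1-b}b$. Let $E_t$ be the expected total cost at time $t$. By (4),

$$\Sigma_t=-H(\mathbf X_t\mid\mathbf U_t)-m\log(1-b)+sE_t.\tag{7}$$

The code is prefix-free given $S_{t-1}$, and $\mathbf U_t$ is a function of $(B_t,S_{t-1})$. Hence

$$\mathbb E[\ell(B_t)]\ge H(B_t\mid S_{t-1})\ge I(\mathbf X_t;\mathbf U_t\mid S_{t-1})\ge H(\mathbf X_t\mid S_{t-1})-H(\mathbf X_t\mid\mathbf U_t).$$

With (7), this gives

$$\mathbb E[\ell(B_t)]+sE_t\ge H(\mathbf X_t\mid S_{t-1})+m\log(1-b)+\Sigma_t.\tag{8}$$

The conditional entropy in (8) has two lower bounds. For $t\ge2$, conditioning further on $\mathbf U_{t-1}$ gives $mh(\theta)$. For all $t$, the size of the register gives $m-\psi_t-mM$.

Average these bounds with weights $1-\lambda$ and $\lambda$, where $\lambda=\min\{1,1/\Lambda\}$ if $M<C$, and $\lambda=0$ otherwise. Since $\lambda\Lambda\le1$ and $\Sigma_t\ge0$, Proposition 4 gives $\sum_{t\le n}(\Sigma_t-\lambda\psi_t)\ge-m\Gamma$. Summing (8) therefore yields, for every $m$ and $n$,

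$$R_n+sD_n\ge h(\theta)+\log(1-b)+\lambda(C-M)-\frac{1+\Gamma}n.\tag{9}$$

Put $\nu=\min\{1,M/C\}$, so that $\lambda(C-M)=(1-\nu)\min\{C,d(\theta\|b)\}$. We have the identities

$$\log(1-b)=sb-h(b),\qquad h(\theta)+d(\theta\|b)+\log(1-b)=s\theta.$$

Letting $n\to\infty$ in (9) gives

$$R(D,M)+sD\ge\nu\bigl[F(b)+sb\bigr]+(1-\nu)\min\{1-h(b)+sb,\ s\theta\}.\tag{10}$$

Since $1-h(b)\ge F_0(b)$ and $F_0(\theta)=0$, it follows that

$$R(D,M)+sD\ge\min_{D'\ge0}\bigl[\Phi_\nu(D')+sD'\bigr]\tag{11}$$

for every $s>s_\theta:=\log\frac{1-\theta}\theta$.

Letting $b\uparrow\theta$ in (10) gives $R(D,M)\ge s_\theta(\theta-D)$. Together with $R(D,M)\ge0$, this gives $R(D,M)\ge s(\theta-D)$ for $0\le s\le s_\theta$. As $\Phi_\nu(\theta)=0$, inequality (11) holds for all $s\ge0$. The function $\Phi_\nu$ is convex, continuous and nonincreasing, so $R(D,M)\ge\Phi_\nu(D)$.

Taking $M=0$ gives $F_0\le R(\cdot,0)\le\breve G\le F_0$, which is Theorem 1.

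It remains to prove the strict inequality in Theorem 2. Let $\nu<1$ and $D<\theta$, and take a minimizer $(D',D'')\in[0,\theta]^2$ for $\Phi_\nu(D)$. If $D''<\theta$, then $F_0(D'')>F(D'')$, and convexity of $F$ gives $\Phi_\nu(D)>F(D)$. If $D''=\theta$, then $\nu>0$ and $D'<\theta$, and strict convexity of $F$ on $[0,\theta]$ gives the same conclusion. ∎

### B. Proof of Proposition 1

Fix $P$ feasible in (2). Choose joint types $P_m\to P$ with denominator $m$, and call their marginals $\pi_m$ and $\mu_m$.

Given $\mathbf x$ of type $\pi_m$, a uniformly chosen $\mathbf u$ of type $\mu_m$ has joint type $P_m$ with $\mathbf x$ with probability $2^{-m(I(X;U)+o(1))}$. By a union bound, there is a set $\mathcal C$ of $2^{m(I(X;U)+o(1))}$ words of type $\mu_m$ that contains such a partner for every $\mathbf x$ of type $\pi_m$. This is the type covering argument [16].

At each time, the encoder changes as few entries of $\mathbf X_t$ as possible to obtain type $\pi_m$. It sends the index of a partner in $\mathcal C$, and the controller applies that word.

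For $t\ge2$, the entries of $\mathbf X_t$ are independent given $\mathbf U_{t-1}$. Their expected type is $\mu_mQ\to P_X$, whichever codeword was used. The expected fraction of changed entries thus tends to $0$, uniformly in $t\ge2$, and the cost is $\mathbb E_P[c]+o(1)$. This achieves $G$, and splitting the population achieves $\breve G$.

For the system (3), a uniform $U$ observed through a binary symmetric channel shows $G(D)\le1-h(D)$ for $D\le1/2$. A constant $U$ shows $G(\theta)=0$. Hence $\breve G\le F_0$.

With memory $M\le1$, store the last actions of $\lfloor mM\rfloor$ plants. On those plants, $\mathbf N_t=\mathbf X_t\oplus\mathbf U_{t-1}$ is i.i.d. Bernoulli$(\theta)$ for $t\ge2$. Shannon's rate-distortion theorem gives a reproduction $\hat{\mathbf N}_t$ with distortion $D'+o(1)$ at rate $F(D')+o(1)$. Apply $\mathbf U_t=\mathbf U_{t-1}\oplus\hat{\mathbf N}_t$ there, and use a static code on the other plants. This achieves $\Phi_M$. ∎

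### C. Proof of Proposition 2

Let $Y_i$ be the output of $V$ with input $U_i$, and let $Z_i$ be the output of $W$ with input $X_i$. All channel noises are independent of one another and of $(\mathbf X,\mathbf U)$. Put

$$T_i:=(Y_{<i},Z_{>i}),\qquad J_i:=\mathsf D\bigl(P_{Y_{\le i},Z_{>i}}\,\big\|\,\alpha^i\times\beta^{m-i}\bigr).$$

We must bound $J_m-J_0$. By the chain rule,

$$J_i-J_{i-1}=\mathsf D(P_{Y_i\mid T_i}\|\alpha\mid P_{T_i})-\mathsf D(P_{Z_i\mid T_i}\|\beta\mid P_{T_i}).$$

Given $T_i$, the channels from $U_i$ to $Y_i$ and from $X_i$ to $Z_i$ are still $V$ and $W$. Applying (5) to each conditional law of $(X_i,U_i)$ gives

$$J_i-J_{i-1}\le w\bigl(-H(X_i\mid U_i,T_i)-\mathbb E[\log K(X_i\mid U_i)]\bigr).$$

The variable $T_i$ is generated from $(\mathbf U,X_{>i})$ and independent noise. Therefore

$$H(X_i\mid U_i,T_i)\ge H(X_i\mid\mathbf U,X_{>i},T_i)=H(X_i\mid\mathbf U,X_{>i}).$$

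The right-hand sides sum to $H(\mathbf X\mid\mathbf U)$, which proves the claim. ∎

The last step needs $Y_i$ to be generated from the action alone. This is where our converses use the fact that the plant is static.

### D. Proof of Proposition 3

*Three elementary facts.* Put $a=1-2b$, so that $0<\kappa<a<1$. We have

$$\gamma(z)=\frac1{\ln2}\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)},\qquad\gamma''(z)=\frac1{(1-z^2)\ln2}.\tag{12}$$

For $a-1\le\delta\le a+1$, let $e(\delta):=d(b+\delta/2\,\|\,b)$. This function is strictly convex, is increasing for $\delta\ge0$, and satisfies $e(a-\kappa)=d(\theta\|b)$. Taylor's formula gives

$$e(\delta)=\delta^2\int_0^1(1-r)\,\gamma''(a-r\delta)\,dr.\tag{13}$$

For $v\in[0,1]$, the following hold:

1. $\gamma(vz)-\gamma(vz')\le v^2[\gamma(z)-\gamma(z')]$ for $0\le z'\le z\le1$.
2. $e(\delta)\ge e(|\delta|)$.
3. $e(v\delta)\ge v^2e(\delta)$ for $0\le\delta\le a$.

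Fact 1 holds term by term in (12). Facts 2 and 3 follow from (13), because $\gamma''(z)$ increases with $|z|$.

*Choice of the sequences.* Put $\tau:=e(a-\kappa)/e'(a-\kappa)>0$. Given $\rho=\rho_k$, define $\rho'=\rho_{k+1}$ and $w=w_k$ by

$$\gamma(\rho'\kappa)+\tau\rho'\gamma'(\rho'\kappa)=\gamma(\rho\kappa),\qquad w:=\frac{\rho'\gamma'(\rho'\kappa)}{e'(a-\kappa)}.\tag{14}$$

The left side of the first equation is continuous and strictly increasing in $\rho'$. It vanishes at $0$ and exceeds $\gamma(\rho\kappa)$ at $\rho$. So there is a unique solution $\rho'\in(0,\rho)$.

By (12), $z\gamma'(z)\ge2\gamma(z)$. Hence $\gamma(\rho\kappa)\ge(1+2\tau/\kappa)\gamma(\rho'\kappa)$, and $\gamma(\rho_k\kappa)$ decays geometrically. Since $z^2/(2\ln2)\le\gamma(z)\le z^2$, we obtain $\Gamma<\infty$. Also, (14) gives

$$w_k\,d(\theta\|b)=\gamma(\rho_k\kappa)-\gamma(\rho_{k+1}\kappa).$$

Summing over $k$ and using $\gamma(\kappa)=C$ yields $\sum_kw_k=\Lambda$.

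By (14), the convex function $r\mapsto\gamma(\rho'r)+we(a-r)$ has derivative $0$ and value $\gamma(\rho\kappa)$ at $r=\kappa$. Thus

$$\gamma(\rho\kappa)-\gamma(\rho'r)\le w\,e(a-r)\qquad\text{for }0\le r\le a.\tag{15}$$

Taking $r=a$ shows that $\rho\kappa\le\rho'a$.

*Verification of (6).* Changing the signs of both $X$ and $U$ if necessary, assume $v:=\mathbb E[U]\ge0$. If $\rho'|\mathbb E[X]|\ge\rho\kappa v$, the left side of (6) is nonpositive and we are done. Otherwise $v>0$, and

$$r:=|\mathbb E[X]|/v<\rho\kappa/\rho'\le a.$$

Let $\delta_U:=a-\mathbb E[XU\mid U]$. Then $\mathbb P[X\ne U\mid U]=b+\delta_U/2$, so $\Sigma(X\mid U)=\mathbb E[e(\delta_U)]$. Moreover,

$$\mathbb E|\delta_U|\ge\mathbb E[U\delta_U]=av-\mathbb E[X]\ge v(a-r).$$

Fact 2, Jensen's inequality and Fact 3 give

$$\Sigma(X\mid U)\ge e(\mathbb E|\delta_U|)\ge e\bigl(v(a-r)\bigr)\ge v^2e(a-r).$$

Finally, Fact 1 and (15) give

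$$\gamma(\rho\kappa v)-\gamma(\rho'rv)\le v^2\bigl[\gamma(\rho\kappa)-\gamma(\rho'r)\bigr]\le wv^2e(a-r)\le w\,\Sigma(X\mid U).$$

Since $\gamma$ is even, this is (6). ∎

### E. Proof of Proposition 4

Let $W_k$ be the binary symmetric channel with crossover probability $(1-\rho_k)/2$, and put

$$\psi_t^{(k)}:=m-H(P_{\mathbf X_t}W_k^m).$$

Thus $\psi_t^{(0)}=\psi_t$. Conditioning on the channel input shows that $\psi_t^{(k)}\le m\gamma(\rho_k)$.

Inequality (6) is (5) with $V=QW_k$, $W=W_{k+1}$ and uniform $\alpha,\beta$. Since $P_{\mathbf X_{t+1}}=P_{\mathbf U_t}Q^m$, Proposition 2 gives

$$\psi_{t+1}^{(k)}\le\psi_t^{(k+1)}+w_k\Sigma_t.\tag{16}$$

Iterating back to time $1$, we obtain

$$\psi_t\le\sum_{k=0}^{t-2}w_k\Sigma_{t-1-k}+m\gamma(\rho_{t-1}).$$

Now sum over $t\le n$. Each $\Sigma_j$ is nonnegative and receives total weight at most $\Lambda$. The remaining terms sum to at most $m\Gamma$. ∎

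## IV. Numerical Example

For $\theta=1/3$, the equation for the critical cost is $D^\star(1-D^\star)^2=1/8$. Hence $D^\star=(3-\sqrt5)/4\approx0.191$, and the linear piece of $F_0$ has slope $-\log(2+\sqrt5)$. For $\theta=0.1$, we have $D^\star\approx0.001$, so $F_0$ is almost entirely linear. Table I compares the rates.

**Table I.** Bits per plant per step, with and without memory.

| $D/\theta$ | $0$ | $1/4$ | $1/2$ | $3/4$ |
|---|---|---|---|---|
| $\theta=1/3$, with memory | 0.918 | 0.504 | 0.268 | 0.107 |
| $\theta=1/3$, static | 1.000 | 0.586 | 0.350 | 0.174 |
| $\theta=0.1$, with memory | 0.469 | 0.300 | 0.183 | 0.085 |
| $\theta=0.1$, static | 1.000 | 0.749 | 0.499 | 0.250 |

The penalty for forgetting becomes severe as the plant becomes predictable. The equation for $D^\star$ gives

$$\theta\log\frac{1-D^\star}{D^\star}=1+\log(1-D^\star)\longrightarrow1\qquad(\theta\to0).\tag{17}$$

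For fixed $r\in[0,1)$, it follows that $F_0(r\theta)\to1-r$, whereas $F(r\theta)\to0$.

## V. A Transport Inequality on the Hypercube

The stationary form of our converse can be stated without reference to control. Let $Q$ be as in (3).

**Corollary 1.** *Let $P$ be any distribution on $\{0,1\}^m$. Let $(\mathbf U,\mathbf X)$ be any coupling of $P$ and $PQ^m$, with expected Hamming distance $mD$. Then*

$$H(P)\ge I(\mathbf U;\mathbf X)\ge mF_0(D).$$

*Proof.* Fix $b\in(0,D^\star]$ and $s=\log\frac{1-b}b$. Put $\psi^{(k)}=m-H(P_{\mathbf X}W_k^m)$. Since $P_{\mathbf X}=P_{\mathbf U}Q^m$, the argument for (16) gives $\psi^{(k)}\le\psi^{(k+1)}+w_k\Sigma(\mathbf X\mid\mathbf U)$. As $\psi^{(k)}\to0$, summing yields

$$m-H(\mathbf X)\le\Lambda\,\Sigma(\mathbf X\mid\mathbf U)\le\Sigma(\mathbf X\mid\mathbf U).$$

By (7), this implies $I(\mathbf U;\mathbf X)/m\ge1-h(b)+s(b-D)$. The supremum of these lines and of the zero function is $F_0(D)$. ∎

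The bound on mutual information is sharp. For $D\le D^\star$, equality holds when $\mathbf U$ is uniform and $\mathbf X$ is its image under a binary symmetric channel with crossover probability $D$. On the linear piece, equality holds when some coordinates are coupled in this way at $D^\star$, and the others are independent with $U_i=0$.

The corollary connects two classical inequalities. As $\theta\to1/2$, it becomes Shannon's rate-distortion bound for fair bits. As $\theta\to0$, it becomes the edge-isoperimetric inequality [11], as follows.

Let $\mathbf U'$ be uniform on a nonempty set $A$, and let $\mathbf X$ be its image under $Q^m$. Put $\mathbf U=\mathbf X$ if $\mathbf X\in A$, and $\mathbf U=\mathbf U'$ otherwise. Since $Q^m$ is symmetric, $\mathbf U$ is uniform on $A$. The expected distance between $\mathbf U$ and $\mathbf X$ is $\theta|\partial A|/|A|+O(\theta^2)$, where $\partial A$ is the set of edges leaving $A$. Corollary 1 and (17) then give

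$$|\partial A|\ge|A|\,(m-\log|A|).$$

## VI. Conclusion

We determined the rate needed by a static controller for a population of binary symmetric STIC plants with Hamming cost. No codebook improves on ignoring some plants and treating the others as unpredictable. For positive kernels with a unique optimal policy, the single-letter rate $G(D)$ is exact near the minimum cost, although it is not the rate for every STIC system.

Two questions remain open. Theorem 2 leaves a factor $1-h(\theta)$ in the memory, so the full rate-memory-cost region is not determined. It is also unknown which systems satisfy $R(D,0)=\breve G(D)$ at every cost. Asymmetric binary plants and symmetric plants on larger alphabets are the first cases to consider.

## Appendix: Proof of Theorem 3

Call a law on $\mathcal X\times\mathcal U$ *stationary* if $P_X=P_UQ$. Let $\phi:\mathcal X\to\mathcal U$ be the optimal policy.

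*Step 1: Normalization.* For a finite decision process with positive transition probabilities, there is a function $v$ with

$$D_{\min}+v(x)=\min_u\,[c(x,u)+Qv(u)],$$

and every policy that selects minimizers is optimal [18, Sec. 8.4]. Replace $c$ by $c(x,u)+Qv(u)-v(x)-D_{\min}$. This lowers all long-run costs and all stationary costs by $D_{\min}$.

We may therefore assume that $D_{\min}=0$, that $c(x,\phi(x))=0$, and that $c>0$ on

$$\mathcal E:=\{(x,u):u\ne\phi(x)\}.$$

Let $\mathcal U_0=\phi(\mathcal X)$. If $|\mathcal U_0|=1$, both sides of the theorem vanish, so assume $|\mathcal U_0|\ge2$.

Put $Q_\phi(\cdot\mid x)=Q(\cdot\mid\phi(x))$, $q=\min_{x,u}Q(x\mid u)$, and $\eta_0=1-|\mathcal X|q<1$. The kernel $Q_\phi$ is a mixture that gives weight $1-\eta_0$ to the uniform kernel. It therefore contracts both the oscillation of functions and, by convexity, relative entropy by the factor $\eta_0$.

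*Step 2: A reference kernel.* Let $P^s$ minimize $I(X;U)+s\mathbb E[c]$ over stationary laws on $\mathcal X\times\mathcal U_0$. Denote its marginals by $\pi,\mu$, its cost by $D(s)$, and the minimum by $L(s)$.

There is a unique stationary law $P^\infty$ of zero cost. Comparison with it gives $0\le sD(s)\le L(s)\le\log|\mathcal X|$. Hence $P^s\to P^\infty$ as $s\to\infty$, for any choice of minimizers. From now on $s$ is large, and $o(1)$ refers to $s\to\infty$.

The marginals $\pi$ and $\mu$ are bounded away from zero on $\mathcal X$ and $\mathcal U_0$. All entries of $P^s$ on $\mathcal X\times\mathcal U_0$ are positive. Otherwise, the objective would have derivative $-\infty$ in the direction of the stationary law $\pi\times\mu$. The Lagrange conditions thus provide a function $f$ such that

$$K(x\mid u):=\pi(x)\,2^{L(s)+f(x)-Qf(u)-sc(x,u)}$$

equals $P^s(x\mid u)$ for $u\in\mathcal U_0$. The constant is identified as $L(s)$ by taking logarithms and averaging under $P^s$. We use the same formula to define $K$ for every $u\in\mathcal U$.

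Taking $u=\phi(x)$ shows that $f-Q_\phi f$ stays bounded as $s\to\infty$. By contraction, the oscillation of $f$ stays bounded. Consequently $\delta:=\max_{\mathcal E}K=o(1)$. In particular, every row of $K$ sums to at most $1$, so $\Sigma\ge0$ for vectors of any length.

By (4), every pair of $m$-vectors satisfies

$$\begin{aligned}I(\mathbf X;\mathbf U)+s\sum_i\mathbb E[c(X_i,U_i)]={}&mL(s)+\Sigma(\mathbf X\mid\mathbf U)-\mathsf D(P_{\mathbf X}\|\pi^m)\\&+\sum_i\mathbb E[f(X_i)-Qf(U_i)].\end{aligned}\tag{18}$$

*Step 3: A one-letter inequality.* Put $\eta=(1+\eta_0)/2$. We claim that for all large $s$ and every law $P$ on $\mathcal X\times\mathcal U$,

$$\mathsf D(P_UQ\|\pi)\le\eta\,\mathsf D(P_X\|\pi)+\tfrac{1-\eta}2\,\Sigma,\qquad\Sigma:=\Sigma(X\mid U).\tag{19}$$

All estimates in this step are uniform in $P$. Let $y=P_X-\pi$ and $z=P_U-\mu-\phi_*y$, where $\phi_*$ denotes the push-forward under $\phi$. Pairs outside $\mathcal E$ contribute nothing to $z$. Therefore

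$$\|z\|\le2\sum_{\mathcal E}P_U(u)\,|P(x\mid u)-K(x\mid u)|+2\sum_{\mathcal E}|P_U(u)-\mu(u)|\,K(x\mid u).\tag{20}$$

For $0\le p\le1$ and $0<k\le\delta$, we have

$$p\ln\frac pk-p+k\ge(p-k)^2\min\Bigl\{\frac1{2\sqrt\delta},\ \frac12\ln\frac1\delta-1\Bigr\}.\tag{21}$$

For $p\le\sqrt\delta$, this is Taylor's formula. For $p>\sqrt\delta$, it follows from $p/k\ge\delta^{-1/2}$ and $(p-k)^2\le p$.

The left side of (21) is nonnegative for all $k>0$, and the rows of $K$ sum to at most $1$. Hence

$$\sum_{\mathcal E}P_U(u)\bigl(P(x\mid u)-K(x\mid u)\bigr)^2\le o(1)\,\Sigma.$$

By the Cauchy–Schwarz inequality, the first sum in (20) is at most $o(1)\sqrt\Sigma$. The second is at most $o(1)(\|y\|+\|z\|)$. Thus

$$\|z\|\le o(1)\bigl(\sqrt\Sigma+\|y\|\bigr).\tag{22}$$

Next, compare the pairs $(P_UQ,\pi)$ and $(P_XQ_\phi,\pi Q_\phi)$. Their differences are $yQ_\phi+zQ$ and $yQ_\phi$, respectively, and $\|\pi Q_\phi-\pi\|=o(1)$. All four distributions have entries in $[q,1]$. For such distributions,

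$$\mathsf D(p\|r)=\sum_x(p_x-r_x)^2\,\omega(p_x,r_x),\qquad\omega(p_x,r_x)=\frac1{\ln2}\int_0^1\frac{(1-t)\,dt}{r_x+t(p_x-r_x)},$$

and $\omega$ is bounded and Lipschitz on $[q,1]^2$. It follows that

$$\mathsf D(P_UQ\|\pi)-\mathsf D(P_XQ_\phi\|\pi Q_\phi)\le O(1)\Bigl[\|z\|\bigl(\|y\|+\|z\|\bigr)+\|y\|^2\bigl(\|z\|+o(1)\bigr)\Bigr].$$

By (22) and $\|y\|\le2$, the right side is at most $o(1)(\Sigma+\|y\|^2)$. Contraction and Pinsker's inequality now give

$$\mathsf D(P_UQ\|\pi)\le(\eta_0+o(1))\,\mathsf D(P_X\|\pi)+o(1)\,\Sigma,$$

which proves (19).

*Step 4: The converse.* Let $W$ be the erasure channel that passes its input with probability $\eta$. Then $\mathsf D(P_XW\|\pi W)=\eta\,\mathsf D(P_X\|\pi)$, so (19) is an instance of (5) with $V=Q$.

For vectors, let $A$ be the random set of unerased coordinates. The chain rule and convexity give

$$\mathsf D\bigl(P_{\mathbf X}W^m\|(\pi W)^m\bigr)=\mathbb E_A\,\mathsf D(P_{X_A}\|\pi^A)\le\mathbb E_A\sum_{i\in A}\mathsf D(P_{X_i\mid X_{<i}}\|\pi\mid P_{X_{<i}})=\eta\,\mathsf D(P_{\mathbf X}\|\pi^m).$$

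For a static code, write $\psi_t=\mathsf D(P_{\mathbf X_t}\|\pi^m)$ and $\Sigma_t=\Sigma(\mathbf X_t\mid\mathbf U_t)$. Proposition 2 yields $\psi_{t+1}\le\eta\psi_t+\frac{1-\eta}2\Sigma_t$, and hence

$$\sum_{t\le n}\psi_t\le\frac12\sum_{t\le n}\Sigma_t+\frac{m\log(1/q)}{1-\eta}.$$

Sum (18) over time and use $\mathbb E[\ell(B_t)]\ge I(\mathbf X_t;\mathbf U_t)$. The terms involving $f$ telescope. Letting $n\to\infty$, we obtain

$$R(D,0)+sD\ge L(s).\tag{23}$$

At $D=D(s)$, this gives $R(D(s),0)\ge I_{P^s}(X;U)\ge G(D(s))$. Proposition 1 gives the reverse inequality.

*Step 5: The range of costs.* For a stationary law, (19) gives $\mathsf D(P_X\|\pi)\le\Sigma/2$. Then (18) gives $I(X;U)+s\mathbb E[c]\ge L(s)+\Sigma/2$. Any minimizer therefore has $\Sigma=0$ and $y=0$. By (22), it has $P_U=\mu$, and so it equals $P^s$.

The minimizer is thus unique for large $s$, and by compactness it is continuous in $s$. The cost $D(s)$ tends to $0$. It is positive because $P^s$ has full support on $\mathcal X\times\mathcal U_0$ and $|\mathcal U_0|\ge2$. Its range therefore contains an interval $(0,D_{\mathrm c}]$.

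Finally, (23) gives $R(0,0)\ge L(s)\ge I_{P^s}(X;U)$, and the right side tends to $I_{P^\infty}(X;U)=G(0)$. Together with Proposition 1, this covers the endpoint. ∎

## References

[1] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Single-letterization of rate-cost tradeoffs in static time-invariant control (STIC) systems," arXiv:2610.22789, 2026.

[2] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

[3] E. Shafieepoorfard, M. Raginsky, and S. P. Meyn, "Rationally inattentive control of Markov processes," *SIAM J. Control Optim.*, 2016.

[4] R. Fox and N. Tishby, "Minimum-information LQG control," Parts I and II, *Proc. IEEE CDC*, 2016; arXiv:1606.01946 and 1606.01947.

[5] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, 2019.

[6] T. Tanaka, P. Mohajerin Esfahani, and S. K. Mitter, "LQG control with minimum directed information: Semidefinite programming approach," *IEEE Trans. Autom. Control*, 2018.

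[7] S. Tatikonda, *Control under Communication Constraints*, Ph.D. thesis, MIT, 2000.

[8] P. Grover and A. Sahai, "Witsenhausen's counterexample as assisted interference suppression," *Int. J. Syst. Control Commun.*, 2010.

[9] R. M. Gray, "Information rates of autoregressive processes," *IEEE Trans. Inf. Theory*, 1970.

[10] Y. Wu, "Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta–Massey," arXiv:2608.22837, 2026.

[11] L. H. Harper, "Optimal assignments of numbers to vertices," *J. Soc. Ind. Appl. Math.*, 1964.

[12] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, 1973.

[13] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[14] T. A. Courtade and M. Fathi, "HWI inequalities in discrete spaces via couplings," arXiv:2312.01368, 2023.

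[15] M. Ledoux, I. Nourdin, and G. Peccati, "Stein's method, logarithmic Sobolev and transport inequalities," *Geom. Funct. Anal.*, 2015.

[16] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[17] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, 2022.

[18] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.
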